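# Does it matter which world your graph is from?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for inferring latent structure from links should survive a wrong model. We study graphs of constant average degree whose edge probabilities come from an arbitrary positive continuous kernel, a class that includes stochastic blockmodels and small-world models. The best accuracy believed possible in polynomial time is that of belief propagation when it is given the true model, an uncorrupted graph, and a vanishing fraction of the true positions. We give a polynomial-time algorithm that approaches this accuracy arbitrarily closely with none of the three, at all but countably many degrees. It tolerates an adversary who rewires a small constant fraction of the nodes. Its guarantee on positions does not require independent edges: it holds for every graph distribution of density $e^{O(n)}$ relative to Erdős–Rényi, and for every assignment of positions with the local statistics of the model.

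## 1 Introduction

The links of a social network carry information about hidden features of its members. Algorithms that extract this information are usually designed for one generative model, and the data never follow that model exactly. This paper asks how much accuracy is lost when the model is neither known nor exactly true.

**Latent Space Models.** Each node has a hidden position $x_v$, and two nodes are linked with probability proportional to $\kappa(x_u,x_v)$. Finitely many positions give the stochastic blockmodel (SBM). A kernel that decays with distance gives the small-world model (SWM). Li, Wong, Liu and Kanade [LWLK17] gave one algorithm for both. It needs a kernel of a prescribed form, a decay condition on its spectrum, and polylogarithmic degrees.

**Belief Propagation (BP).** At constant degree, positions can be recovered only in part, so the question is the exact limiting error. Decelle, Krzakala, Moore and Zdeborová [DKMZ11] predicted that the best efficient algorithm for a known blockmodel is BP, started from an infinitesimal bias toward the truth.

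**The Inference Problem.** BP needs the kernel, and a few dense spots can mislead the spectral methods that supply its initial bias. Semidefinite programs are more stable, but even showing that they beat random guessing down to the right threshold has been difficult. We want one algorithm that is accurate, stable and ignorant of the model.

**Our Contributions.** We give such an algorithm (Theorem 2.2).

*1. The accuracy of BP under corruption.* For every positive continuous kernel, the algorithm estimates link probabilities as well as BP, even after an adversary rewires a small constant fraction of the nodes. It is not told the kernel, the latent space or the distribution of positions.

*2. No generative assumption.* The algorithm also outputs a partition into boundedly many parts. This partition is as informative as BP about any positions that fit the model locally. The only global assumption is a density bound relative to Erdős–Rényi.

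*3. A proof from local statistics.* We use no trace method and no estimate of extreme eigenvalues. Global randomness enters through one Chernoff bound.

**Additional Related Work.** *1. Uncorrupted graphs.* Weak recovery is efficient above the Kesten–Stigum threshold [Mas14, MNS18, AS18]. BP is optimal among all estimators for two symmetric communities [MNS16, YP22], and for more symmetric communities at large signal-to-noise ratio [GP23]. Abbe, Li and Sly [ALS20] learn the part of a degree-regular kernel above the threshold when its eigenvalues are simple. Low-degree lower bounds support the predicted threshold [SW25] and, in a Gaussian analogue, the predicted error [FJSW26].

*2. Corrupted graphs.* Robust weak recovery down to the threshold is known for two communities [DdNS21], under node corruptions [DdHS23], and for more general blockmodels [MRW24]. Liu and Moitra [LM22] obtain the minimax error exponent at large signal-to-noise ratio. The closest work is that of Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] on optimal robust recovery, which to our knowledge concerns two communities. We know of no robust algorithm with the accuracy of BP for general blockmodels or continuous latent spaces.

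*3. Borrowed ideas.* Basing robustness on local statistics comes from [BMR21], and the semidefinite norm from its use in [GV16]. Appendix A adapts the minimax proof of the dense model theorem [RTTV08]. Appendix B extends robust reconstruction [JM04] and the second-moment argument of [KS66] to trees with side information.

**Organization.** Section 2 states the result. Section 3 gives the algorithm and reduces its analysis to three propositions. The appendices contain the remaining proofs.

## 2 Preliminaries and Summary of Results

**Basic Notation.** Constants $c,C>0$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, according to context. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\circ$ for the entrywise product.

**The Model.** A model consists of a compact metric space $\mathcal X$, a probability measure $\pi$ of full support, a degree $d>0$, and a continuous symmetric kernel $\kappa>0$ with $\iint\kappa\,d\pi\,d\pi=1$. Positions $x_1,\dots,x_n$, also called labels, are drawn independently from $\pi$. Each pair is then linked independently with probability $d\kappa(x_u,x_v)/n$. Let $\mathcal K$ be the integral operator of $\kappa$ on $L^2(\pi)$, and let $\Lambda=\max\kappa/\min\kappa$.

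The local limit of this graph is a labelled Galton–Watson tree [BJR07]. Its root $o$ has label $x_o\sim\pi$. The children of a vertex with label $x$ form a Poisson process of intensity $d\kappa(x,y)\pi(dy)$.

**The Benchmark.** Reveal each label of the tree independently with probability $\epsilon$. Let $m_\epsilon$ be the posterior law of $x_o$ given the tree and the revealed labels. This is what BP computes. For a continuous loss $\ell$ on $\mathcal X^2$, put
$$\mathcal R_\ell(d)=\lim_{\epsilon\downarrow0}\mathbb E\min_a\int\ell(a,x)\,m_\epsilon(dx),\qquad \mathcal E(d)=\lim_{\epsilon\downarrow0}\mathbb E\,\mathrm{Var}_{m_\epsilon\otimes m'_\epsilon}(\kappa),$$
where $m'_\epsilon$ is an independent copy. These are the errors of BP for positions and for link probabilities.

The limits exist by monotonicity. Both are nonincreasing in $d$, since edges can be discarded at random. So the left limits $\mathcal R_\ell(d-)$ and $\mathcal E(d-)$ equal $\mathcal R_\ell(d)$ and $\mathcal E(d)$ for all but countably many $d$. Left limits are natural here, because an adversary can lower the degree slightly.

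**Theoretical Results.** Fix a model and a constant $C_0$.

**Definition 2.1.** A sequence of random pairs $(G,x)$, with $G$ a graph on $[n]$ and $x\in\mathcal X^n$, is *admissible* if the following hold.

1. *Local statistics.* For each $r$, the empirical law of the labelled radius-$r$ neighborhoods converges weakly, in probability, to that of the tree. The average degree converges to $d$ in probability.
2. *Bounded density.* Outside a set of graphs of probability $o(1)$, we have $\Pr[G=g]\le e^{C_0n}\Pr[G(n,d/n)=g]$.

The model itself is admissible for large $C_0$, since its density ratio is at most $(\max\kappa)^{|E|}e^{dn}$. In general the edges may be dependent, and $x$ may be chosen after $G$.

A *$\delta$-corruption* of $G$ is any graph obtained by changing pairs that meet a set of at most $\delta n$ nodes. The adversary sees the model, $G$ and $x$, but not the algorithm's coins.

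The algorithm takes a graph and two integers $J,D$. It runs in time $C(J)n^{O(1)}$, with an absolute exponent. It returns a matrix $\hat\kappa$ and a partition of the nodes into at most $C(J)$ parts.

**Theorem 2.2.** *Fix a model, $C_0$, a continuous loss $\ell$ and $\tau>0$. For every large enough $J$, and every $D$ large enough given $J$, there is $\delta>0$ with the following property. Run the algorithm on any $\delta$-corruption of an admissible sequence. For large $n$, with probability at least $1-\tau$:*

*(a) Some $\hat x\in\mathcal X^n$ that is constant on each part satisfies*
$$\frac1n\sum_v\ell(\hat x_v,x_v)\le\mathcal R_\ell(d-)+\tau.$$

*(b) If $(G,x)$ is drawn from the model, then also*
$$\frac1{n^2}\sum_{u,v}\big(\hat\kappa_{uv}-\kappa(x_u,x_v)\big)^2\le\mathcal E(d-)+\tau.$$

Part (a) leaves open only the names of boundedly many parts, which an algorithm that does not know $\mathcal X$ cannot supply. Part (b) also excludes artifacts: on a corrupted Erdős–Rényi graph, $\hat\kappa$ is nearly constant.

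Some global assumption is necessary. A disjoint union of $\sqrt n$ independent symmetric two-community graphs has the right local statistics, but the signs of its components cannot be aligned.

## 3 Our algorithm

### 3.1 Programs

Give each edge an independent uniform orientation and an independent uniform *mark* in $[0,1]$. Intervals of marks have rational endpoints below $1$. Let $H_I$ be the oriented adjacency matrix of the edges marked in $I$. Attach to each $I$ its own sequence $u^I_1,u^I_2,\dots$ of independent uniform nodes.

**Local rules.** A local rule has a radius $r$, a degree bound $\Delta$, finitely many intervals that it *reads*, and finitely many input vectors, which it clips to a fixed range. At a node $v$ it inspects the radius-$r$ ball in the graph of the edges it reads. It sees orientations and which intervals contain each mark.

The rule returns $0$ unless this ball is a tree whose nodes all have degree at most $\Delta$ in that graph. Otherwise it returns an isomorphism-invariant rational polynomial of the inputs on the ball, chosen according to the ball's isomorphism type.

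A *matrix rule* does the same with a second node $u$ of the ball distinguished, and gives the entry $(v,u)$. Its absolute row and column sums are bounded on every graph. Let $H_I^\Delta$ be the radius-one matrix rule that copies $H_I$. Its row and column sums are at most $\Delta$.

**The global step.** Let $\|E\|_{\rm sdp}=\max\sum E_{uv}\langle p_u,q_v\rangle$, with the maximum over unit vectors. Then
$$\|Ez\|_1\le\|E\|_{\rm sdp}\|z\|_\infty,\qquad \|E\|_{\rm sdp}\le\min(n\|E\|,\|E\|_1).$$

> **Denoise**$(R,R',I,\Delta,B,\epsilon,k)$
>
> 1. Put $\bar H=H_I^\Delta$. Over $\omega\in[0,1]^{n\times n}$ and $W\in[-B,B]^{n\times n}$, minimize to within $1/n$
> $$\frac1n\Big\|R\Big(\bar H-\omega\circ\bar H-\frac Wn\Big)R'\Big\|_{\rm sdp}+\frac1n\|\omega\circ\bar H\|_1+\frac{\epsilon\|W\|_F^2}{B^2n^2}.\tag{1}$$
> 2. Return column $u_k^I$ of $W$.

This is a semidefinite program. It discards a few edges and replaces the rest by a bounded dense matrix that $R$ and $R'$ cannot tell apart from them.

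A *program* is a finite sequence of instructions that ends in a vector. An instruction is a rule, a call to Denoise, or a transpose, product or rational linear combination of earlier results. All parameters are rational. Fix an effective enumeration of the programs. All programs use the same coins.

> **Robust-Inference**$(\tilde G,J,D)$
>
> 1. While some node has degree above $D$, take it and $D+1$ of its neighbors, and delete all edges at these nodes.
> 2. Run the first $J$ programs. Call their outputs $y_1,\dots,y_J$.
> 3. Put $u$ and $v$ in the same part if $y_i(u)$ and $y_i(v)$ round to the same integer for every $i$.
> 4. Call an edge a *validation edge* if its mark exceeds all intervals read in Step 2. Among the matrices $\hat\kappa=\sum_{(i,j)\in S}y_iy_j^{\mathsf T}$ with $S\subseteq[J]^2$, return one that minimizes
> $$n^{-2}\|\hat\kappa\|_F^2-2\,(\text{average of }\hat\kappa\text{ over validation edges}).$$

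### 3.2 Three sources of error

**Error source 1.** *The adversary.* Every program is continuous in edit distance.

**Proposition 3.1.** *For every program and $\tau>0$ there is $\gamma>0$ such that the following holds for large $n$. If two graphs differ in at most $\gamma n$ edges, and the same coins are used, their outputs satisfy $\mathbb E\|y-y'\|_1\le\tau n$.*

*Proof.* We use induction over the instructions. All vectors are bounded, and all matrices have bounded absolute row and column sums. So the algebraic instructions are Lipschitz for $\|\cdot\|_1$. An edited edge or input entry affects boundedly many outputs of a rule, and rules are Lipschitz in their inputs.

If $R,R',\bar H$ move by $sn$ in $\|\cdot\|_1$, then (1) moves by $O(s)$, uniformly in $(\omega,W)$. After minimizing over $\omega$, it is strongly convex in $W/n$. Hence $W$ moves by $O(\sqrt s)n+o(n)$ in Frobenius norm. A uniform column moves by the same order in expected $\|\cdot\|_1$. ∎

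**Error source 2.** *Sparsity.* A sparse matrix is far from every bounded dense matrix. This changes when it is viewed through matrices of small Frobenius norm.

**Proposition 3.2.** *For all $d,\Delta,C,\epsilon>0$ there are $B,\rho>0$ such that the following holds for large $n$. Let $R,R'$ be fixed matrices with operator norm at most $1$ and squared Frobenius norm at most $\rho n$. Let $H$ be an oriented random graph whose pairs are edges independently, each with probability at most $d/n$. With probability at least $1-e^{-Cn}$, every 0–1 matrix $\bar H\le H$ with row and column sums at most $\Delta$ admits $\omega\in[0,1]^{n\times n}$ and $W\in[-B,B]^{n\times n}$ with*
$$\|R(\bar H-\omega\circ\bar H-W/n)R'\|+\|\omega\circ\bar H\|_1/n\le\epsilon.$$

Since $C$ is arbitrary, the conclusion transfers from Erdős–Rényi graphs to all admissible inputs.

**Error source 3.** *No revealed labels.* Orient and mark the edges of the tree as in Section 3.1. A *factor* $F$ is a measurable function of this rooted labelled tree, and $F(v)$ is its value when the root is moved to $v$.

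A factor is *local* if it is bounded, has finite radius, is continuous in the labels, and sees the marks through finitely many intervals. Local factors are dense in $L^2$. A local factor defines a vector $F(G,x)$. On admissible inputs, the joint empirical law of finitely many such vectors converges to their law on the tree.

Fix a rational $\eta\in(0,1/3)$ and use three classes of edges:

- *Core* edges have marks in $[0,1-3\eta)$. Their degree is $d_0=(1-3\eta)d$.
- *Hint* edges have marks in $[1-3\eta,1-2\eta)$.
- *Work* edges have marks in $[1-2\eta,1-\eta)$.

The *forward tree* consists of everything reached from the root along core edges, in either direction, and hint edges, in their own direction. A *forward factor* depends only on this tree. Write $\operatorname{dist}(F,F')=\mathbb E\min(1,|F-F'|)$, and use the average over nodes for vectors.

**Definition 3.3.** A forward factor $F$ is *computable* if, for every $\tau>0$ and every interval $I$ of work marks, there are a local factor $F'$ and a finite set of programs such that:

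1. $\operatorname{dist}(F,F')\le\tau$.
2. The programs read only core edges, hint edges and edges marked in $I$.
3. On every admissible sequence, with probability at least $1-\tau-o(1)$, one of them outputs $y$ with $\operatorname{dist}(y,F'(G,x))\le\tau$.

**Proposition 3.4.** *There is a $\sigma$-algebra $\mathcal T$ such that every $\mathcal T$-measurable factor is computable, and the posterior $m$ of $x_o$ given $\mathcal T$ satisfies, for every $d'<d_0$,*
$$\mathbb E\min_a\int\ell(a,x)\,m(dx)\le\mathcal R_\ell(d'),\qquad \mathbb E\,\mathrm{Var}_{m\otimes m'}(\kappa)\le\mathcal E(d').\tag{2}$$

**Intuition.** Let each node see everything computable about its hint children. This acts as side information for BP on the core. If the resulting posterior is stable, a few revealed labels add nothing, and we have met the benchmark. If it is unstable, part of its error lies in a subspace of dimension $o(n)$. Denoise then computes that part, which contradicts the fact that everything computable was already used.

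### 3.3 Proof of Theorem 2.2

Choose $d'<d$ so that both benchmarks at $d'$ are within $\tau/4$ of their left limits at $d$. Choose $\eta$ with $d'<d_0$. We first run Steps 2–4 on $G$ itself.

By (2) and compactness, there are points $a_1,\dots,a_k$ and a $\mathcal T$-measurable index $F\in[k]$ with $\mathbb E\,\ell(a_F,x_o)\le\mathcal R_\ell(d-)+\tau/2$. Since $F$ is computable, for large $J$ some $y_i$ approximates it to any desired accuracy, with probability as close to $1$ as desired. Rounding this output gives (a).

For (b), approximate $\kappa$ uniformly by a finite sum $\sum_i\phi_i\otimes\psi_i$ of continuous functions. The bounded factors $\int\phi_i\,dm$ and $\int\psi_i\,dm$ are computable, and we may clip the programs that compute them. So some candidate in Step 4 has error at most $\mathcal E(d-)+\tau/2$.

Now condition on the labels and on all edges other than the validation edges. On all but $O(n)$ pairs, validation edges occur independently, with probabilities proportional to $(1+o(1))\kappa(x_u,x_v)$. By Chebyshev's inequality, each candidate's score equals its error minus $n^{-2}\sum\kappa(x_u,x_v)^2$, up to $o(1)$. The selected candidate is therefore asymptotically the best one.

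Finally, consider a corruption. The stars removed in Step 1 are disjoint. Each contains a corrupted node or has a center of degree above $D$ in $G$. So at most $(D+2)(\delta+\Pr[\deg o>D]+o(1))n$ nodes are removed. The surviving corrupted nodes meet at most $D\delta n$ edges.

The degrees of $G$ are uniformly integrable by Definition 2.1(1). Taking $D$ large and then $\delta$ small therefore puts the pruned graph within $\gamma n$ edits of $G$, for any prescribed $\gamma$. By Proposition 3.1, the $J$ outputs change arbitrarily little. So do the losses and, again by uniform integrability, the scores. ∎

**Discussion.** The constants $J,D,\delta$ are not explicit, and enumerating programs is not practical, so we report no experiments. We prove no hardness result, and rely on the work cited above for the status of the benchmark. Appendix B uses positivity of $\kappa$, so kernels with zeros are not covered.

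## A Replacing sparse edges by a dense matrix

This appendix proves Proposition 3.2. Suppose that some $\bar H$ admits no such $(\omega,W)$. We show that $H$ then has many edges in one of a few small, predetermined sets of pairs.

**Step 1. A witness.** The operator norm is dual to the nuclear norm. By the minimax theorem, one matrix $Z$ of nuclear norm at most $1$ witnesses failure for all $(\omega,W)$. Put $F=nR^{\mathsf T}ZR'^{\mathsf T}$. Minimizing over $\omega$ and $W$ gives
$$\sum\bar H_{uv}\min(F_{uv},1)-\frac Bn\|F\|_1>\epsilon n.$$
Since $\bar H$ has at most $\Delta n$ edges, $\|F\|_1\le\Delta n^2/B$. Also, $F\ge\alpha:=\epsilon/(2\Delta)$ on at least $\epsilon n/2$ edges of $\bar H$.

**Step 2. Reducing its rank.** Define
$$N(E)=n^{-2}\|E\|_1+(\Delta n)^{-1}\|\bar H\circ E\|_1.$$
Suppose $|E_{uv}|\le\|Y_u\|\|Y'_v\|$, where $Y_u,Y'_v$ are rows of two matrices. Then Cauchy–Schwarz and $\|\bar H\|\le\Delta$ give $N(E)\le2\|Y\|_F\|Y'\|_F/n$.

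Write $nZ=UV^{\mathsf T}$ with $\|U\|_F^2,\|V\|_F^2\le n$. Then $F=YY'^{\mathsf T}$, where $Y=R^{\mathsf T}U$ and $Y'=R'V$. Let $\mathbf g$ have $k$ columns and independent $N(0,1/k)$ entries. Put $s=k^{-1/2}$ and $F'=(Y\mathbf g)(Y'\mathbf g)^{\mathsf T}$.

We have $\mathbb E|F'_{uv}-F_{uv}|\le\sqrt2\,s\|Y_u\|\|Y'_v\|$, so $\mathbb EN(F'-F)\le3s$. By Markov's inequality, some $\mathbf g$ satisfies
$$N(F'-F)\le12s,\qquad\|U\mathbf g\|_F,\|V\mathbf g\|_F\le2\sqrt n.$$

**Step 3. A net.** At most $\rho n/s^2$ singular values of $R$ exceed $s$. Hence the set $\{R^{\mathsf T}U':U'\in\mathbb R^{n\times k},\ \|U'\|_F\le2\sqrt n\}$ has a $3s\sqrt n$-net of size at most $(5/s)^{k\rho n/s^2}$, whose points have norm at most $2\sqrt n$. The same holds for $R'$. Given $s$, choose $\rho$ so that there are at most $e^n$ pairs of net points.

Replace both factors of $F'$ by net points. The resulting $F''$ has $N(F''-F)\le36s$. Taking $B\ge\Delta/s$ gives $\|F''\|_1\le37sn^2$. So the set $S=\{F''\ge\alpha/2\}$ has at most $74sn^2/\alpha$ pairs. For small $s$, it contains at least
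$$\epsilon n/2-72s\Delta n/\alpha\ge\epsilon n/4$$
edges of $H$.

**Step 4. The union bound.** A fixed set of this size contains $\epsilon n/4$ edges with probability at most $(592\,e\,ds/(\alpha\epsilon))^{\epsilon n/4}$. For small $s$ this is at most $e^{-(C+1)n}$. There are at most $e^n$ possible sets $S$, and they do not depend on $H$. ∎

## B Stability and instability on the tree

Consider the labelled tree of degree $d_0$. Each vertex carries an observation. Given the labelled tree, the observations are independent, and the law of each depends only on its vertex's label. Let $\mathcal T$ be the unlabelled tree with its observations.

### B.1 Fundamental building blocks

Let $S$ be a finite rooted tree. Deleting the edges of a rooted copy of $S$ leaves one piece $\mathcal T_i$ of the data at each vertex $i$ of $S$. Let $m_i$ be the posterior of $x_i$ given this piece alone, with prior $\pi$. The Mecke formula [LP17], applied at each vertex of $S$, gives
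$$\mathbb E\sum_{\text{embeddings}}f((\mathcal T_i))=d_0^{|E(S)|}\,\mathbb E\Big[f((\mathcal T_i))\int\prod_{ij\in E(S)}\kappa(x_i,x_j)\prod_im_i(dx_i)\Big].\tag{3}$$
On the right, the $\mathcal T_i$ are independent copies of $\mathcal T$. Given $\mathcal T$, the labels on a copy of $S$ have law proportional to the measure integrated in (3).

For a path $u=v_0,\dots,v_L=v$ with $L\ge1$, define
$$K(x_0,x_L)=\int\prod_{i=1}^L\kappa(x_{i-1},x_i)\prod_{i=1}^{L-1}m_i(dx_i),\qquad \Gamma(u,v)=\sup\Big|\frac{K(x,x')K(y,y')}{K(x,y')K(y,x')}-1\Big|.$$
Set $\Gamma(u,u)=1$. Both $K$ and $\Gamma$ depend only on the pieces at interior vertices. The kernel $K$ is within a factor $\Lambda^2$ of $\bar K=\iint K\,d\pi\,d\pi$, and $\Gamma\le\Lambda^2$.

Given $\mathcal T$, the density of $(x_u,x_v)$ relative to the product of its marginals lies in $[(1+\Gamma)^{-1},1+\Gamma]$ when $u\ne v$. In particular, for all $u,v$,
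$$|\mathrm{Cov}(g(x_u),h(x_v)\mid\mathcal T)|\le\Gamma(u,v)\|g\|_\infty\|h\|_\infty.\tag{4}$$
If $v$ lies between $u$ and $u'$, the Cauchy–Binet formula for the $2\times2$ minors of $K$ gives
$$\Gamma(u,u')\le\Gamma(u,v)\Gamma(v,u').\tag{5}$$
Writing $|u|$ for depth, define
$$\chi_L=\mathbb E\sum_{|u|=L}\Gamma(o,u)^2,\qquad\Theta=\limsup_L\chi_L^{1/L}<\infty.$$
By (3), $\chi_L=d_0^L\,\mathbb E[\Gamma^2\bar K]$ for $L\ge1$.

### B.2 The stable case

**Lemma B.1.** *If $\Theta\le1$, then (2) holds for every $d'<d_0$.*

*Proof.* **Step 1. A comparison.** Declare each edge live with probability $d'/d_0$, and add these declarations to $\mathcal T$. A vertex is *live* if its path from the root is live. The other children of live vertices are *frozen*. Reveal each frozen label with probability $\epsilon$.

These data can simulate the benchmark experiment at degree $d'$ and revealing rate $\epsilon'=\epsilon(d_0-d')/d'$, except for the possible revelation of the root. Indeed, in that experiment the descendants of a revealed vertex are irrelevant. Unrevealed children arrive at rate $(1-\epsilon')d'$, and revealed children at rate $\epsilon'd'$. It is therefore enough to show that the effect of our revealed labels vanishes with $\epsilon$.

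**Step 2. A recursion.** For live $v$, work under the posterior given the data in its subtree. Let $\xi_h(v)$ be the squared maximal correlation between $x_v$ and the revelations within $h$ generations below $v$.

Call the live descendants of $v$ at distance less than $L$, including $v$, *interior*. Let $c$ range over their $N$ non-interior children. Let $Y_c$ denote the revelations in the subtree of $c$, down to $h+L$ generations below $v$. Put $\xi_c=\xi_h(c)$ if $c$ is live, and $\xi_c=\epsilon$ if it is frozen. We claim that
$$\xi_{h+L}(v)\le2\Lambda^3\sum_c\Gamma(v,c)^2\xi_c+C^N\sum_{c\ne c'}\xi_c\xi_{c'}.\tag{6}$$

Let $Q$ be the product over $c$ of the laws of $(x_c,Y_c)$, each given the data in its own subtree. Given the interior labels $x_{\rm in}$, the true law is also a product. Its factors have densities $\rho_c(x_c)\in[\Lambda^{-1},\Lambda]$ relative to those of $Q$.

Take $g(x_v)$ of mean zero and variance one, and $f(Y)$ with $\mathbb Ef^2=1$. Then $\mathbb E[gf]=Q[\gamma f]$, where $\gamma$ is the average of $g(x_v)\prod_c\rho_c(x_c)$ over $x_{\rm in}$. The function $\gamma_c=Q[\gamma\mid x_c]$ has mean zero. The density bound before (4) gives $|\gamma_c|\le\Lambda\Gamma(v,c)$.

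Fix $x_{\rm in}$ with $\mathrm{Var}(f\mid x_{\rm in})\le1$, and write
$$\gamma=\sum_c\gamma_c\prod_{c'\ne c}\rho_{c'}+\zeta.$$
Put $f_c=\mathbb E[f\mid x_{\rm in},Y_c]$. The $c$-th term contributes $Q[\gamma_cf_c]$ to $Q[\gamma f]$, and
$$|Q[\gamma_cf_c]|\le\Lambda^{3/2}\,\Gamma(v,c)\sqrt{\xi_c\,\mathrm{Var}(f_c\mid x_{\rm in})}.$$
These variances sum to at most $1$, by conditional independence.

The remainder satisfies $|\zeta|\le C^N$ and has no Hoeffding components of order zero or one under $Q$. Conditioning on $Y$ shrinks its component on a set $U$ by the factor $\prod_{c\in U}\sqrt{\xi_c}$. Also $Q[f^2]\le\Lambda^N$. Hence $|Q[\zeta f]|\le C^N\max_{c\ne c'}\sqrt{\xi_c\xi_{c'}}$. Cauchy–Schwarz now gives (6).

**Step 3. Taking expectations.** Put $a_h=\mathbb E\xi_h(o)$. By (3), the live terms of the first sum in (6) contribute at most $2\Lambda^5(d'/d_0)^L\chi_La_h$. Since $\Theta\le1$, we can fix $L$ so that this is at most $a_h/2$.

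Given the block and its interior labels, the subtrees of the $c$ are independent. Each has density at most $\Lambda$ relative to its unconditional law. Also, $N$ has all exponential moments. Hence, for a constant $C$ depending on $L$,
$$a_{h+L}\le a_h/2+C\epsilon+C(a_h+\epsilon)^2,\qquad a_0=0.$$
For small $\epsilon$, induction gives $a_{jL}\le4C\epsilon$ for all $j$. So all revelations together move the posterior mean of any bounded $g(x_o)$ by $O(\epsilon)$ in mean square. Both risks are weakly continuous in the posteriors, and (2) follows. ∎

### B.3 The unstable case

Define the residual $r_g=g(x_o)-\mathbb E[g(x_o)\mid\mathcal T]$. For a kernel $A(o,u)$, write
$$AF=\sum_uA(o,u)F(u),\qquad|A|_2^2=\mathbb E\sum_uA(o,u)^2.$$

**Lemma B.2.** *If $\Theta>1$, there are $g,h\in\mathcal KL^2(\pi)$ and a sequence of $\mathcal T$-measurable kernels $A$, each bounded and of finite range, such that*
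$$|A|_2\to0,\qquad\langle r_g,Ar_h\rangle\ge c,\qquad\|Ar_h\|\le C.$$

*Proof.* **Step 1. Finitely many test functions suffice.** On a path of length $L+2$, the kernel $K(y,y')$ is proportional to the posterior mean of $\kappa(y,x_1)\kappa(x_{L+1},y')$ on the inner path. This mean is a product of two means plus a covariance. So $\Gamma$ is at most a constant times the largest such covariance in absolute value. By (3),
$$\chi_{L+2}\le C\,\mathbb E\sum_{|u|=L}\sup_{y,y'}\mathrm{Cov}(\kappa(y,x_o),\kappa(x_u,y')\mid\mathcal T)^2.$$
The functions $\kappa(y,\cdot)$ form a compact set in the uniform norm. Since $\pi$ has full support, this set has arbitrarily fine finite nets $\mathcal N\subset\mathcal KL^2(\pi)$. Put
$$\chi_L(g,h)=\mathbb E\sum_{|u|=L}\mathrm{Cov}(g(x_o),h(x_u)\mid\mathcal T)^2.$$
For a fine enough net, (4) gives
$$\chi_{L+2}\le C\sum_{g,h\in\mathcal N}\chi_L(g,h)+\tfrac12\chi_L.\tag{7}$$

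**Step 2. Choosing the length.** Fix $\theta\in(\sqrt\Theta,\Theta)$. Infinitely many $L$ satisfy $\chi_i\le\theta^{i-L-2}\chi_{L+2}$ for all $i\le L+2$. By (7), one pair $g,h$ has $\chi_L(g,h)\ge c\chi_{L+2}$ for infinitely many of them. For these $L$, set
$$A(o,u)=\mathbf 1_{|u|=L}\,\mathrm{Cov}(g(x_o),h(x_u)\mid\mathcal T)/\chi_{L+2}.$$
Then $|A|_2^2\le C/\chi_{L+2}\to0$, and $\langle r_g,Ar_h\rangle=\chi_L(g,h)/\chi_{L+2}\ge c$.

**Step 3. The second moment.** By (4),
$$\|Ar_h\|^2\le C\chi_{L+2}^{-2}\,\mathbb E\sum_{|u|=|u'|=L}\Gamma(o,u)\Gamma(o,u')\Gamma(u,u').$$
Let $v$, at depth $j$, be the last common ancestor of $u$ and $u'$. By (5), the summand is at most $\Gamma(o,v)^2\Gamma(v,u)^2\Gamma(v,u')^2$. Apply (3) to these three paths. Their interiors are disjoint, and each has $K\le\Lambda^2\bar K$. Therefore
$$\|Ar_h\|^2\le C\sum_{j=0}^L\frac{\chi_j\chi_{L-j}^2}{\chi_{L+2}^2}\le C\sum_{j\ge0}\chi_j\theta^{-2j}<\infty.\qquad∎$$

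## C The computable information is stable

This appendix proves Proposition 3.4. The marked tree is a local limit of finite graphs, so it obeys the mass transport principle $\mathbb E\sum_uf(o,u)=\mathbb E\sum_uf(u,o)$ [AL07]. Thus transposed kernels are adjoint on $L^2$. A bound on the absolute row and column sums of a kernel also bounds its operator norm.

### C.1 The side information

**Lemma C.1.** *Limits in probability of computable factors are computable. So is every measurable function of the unlabelled marked forward tree and the values of countably many computable factors at its vertices.*

*Proof.* The first claim follows from the definition. A function of the second kind is a limit in probability of local rules applied to finitely many of the factors, by martingale convergence and polynomial approximation. A fixed rule is Lipschitz in its inputs for $\operatorname{dist}$, both on graphs and on the tree. It maps local factors to local factors. Append it to every combination of sufficiently accurate programs for its inputs. ∎

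So the computable factors are exactly those measurable for some $\sigma$-algebra $\mathcal F$. Up to null sets, $\mathcal F$ is generated by a sequence $\mathbf F$ of bounded factors.

Rescale the hint marks to *times* in $[0,1]$. Let each vertex $v$ of the core tree observe the time and the value $\mathbf F(c)$ for every hint edge $v\to c$ of time at most $t$. Let $\mathcal T_t$ be the core tree with these observations.

Since $\mathbf F(c)$ depends only on the subtree beyond $c$, this is the setting of Appendix B. By Lemma C.1, $\mathcal T_t\subseteq\mathcal F$, and each observation is described by a sequence of bounded computable factors.

The spaces $L^2(\mathcal T_t)$ increase inside a separable Hilbert space. Their jumps are mutually orthogonal, so only countably many are nonzero. Fix $t\in(0,1)$ with
$$\bigcap_{s>0}L^2(\mathcal T_{t+s})=L^2(\mathcal T_t),\tag{8}$$
and put $\mathcal T=\mathcal T_t$. By Lemma B.1, it remains to prove that $\Theta\le1$.

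### C.2 Instability is impossible

Suppose that $\Theta>1$. We identify a function $a$ on $\mathcal X$ with the factor $a(x_o)$.

**Step 1. Contractions that retain a residual.** Take the kernels $A$ of Lemma B.2. By dominated convergence, we may replace each by a $\mathcal T$-measurable matrix rule on the core graph, whose inputs are finitely many computable factors.

Let the integer $N$ exceed the squares of its row and column sum bounds. Put $M=\lceil1/|A|_2\rceil$ and
$$R=\mathrm{Id}-(\mathrm{Id}-AA^{\mathsf T}/N)^{NM}.$$
On every graph, and on $L^2$, the spectral theorem gives
$$0\preceq R\preceq\mathrm{Id},\qquad R^2\preceq MAA^{\mathsf T},\qquad\|(\mathrm{Id}-R)A\|\le M^{-1/2}.$$
Hence $|R|_2^2\le M|A|_2^2\to0$. Also $c\le\langle r_g,Ar_h\rangle\le C\|Rr_g\|+CM^{-1/2}$. So $\langle r_g,Rr_g\rangle\ge\|Rr_g\|^2$ stays bounded below.

Let $P$ be a weak operator limit of these $R$. By Mazur's lemma, rational convex combinations $R_j$ of their tails converge strongly to $P$. They are contractions on every graph, and
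$$|R_j|_2\to0,\qquad P\succeq0,\qquad\langle r_g,Pr_g\rangle>0.$$
Each $R_j$ is self-adjoint and preserves both $L^2(\mathcal T)$ and the forward factors. The same holds for $P$. In particular, $P$ commutes with $\mathbb E[\cdot\mid\mathcal T]$.

**Step 2. A direction that reproduces itself.** Define $\mathcal Qa=\mathbb E[Pr_a\mid x_o]$. Then $\langle a',\mathcal Qa\rangle=\langle r_{a'},Pr_a\rangle$. The operator $\mathcal{KQK}$ is compact and positive semidefinite. It is nonzero because $g\in\mathcal KL^2(\pi)$. Take a unit eigenfunction $e$ with eigenvalue $\lambda>0$.

Put $\beta_I=d|I|/2$, and use the subscript $0$ for the hint interval. Define
$$b=\mathcal Ke,\qquad y=Pr_b,\qquad F=H_0y.$$
Then $b$ is continuous, $\langle r_b,y\rangle=\lambda$, and $\mathbb E[F\mid x_o]=\beta_0\mathcal{KQ}b=\beta_0\lambda e$.

Let $I$ be a work interval, or an interval of hint marks with times above $t$. Condition on $\mathcal T$ and the core labels. The variables $H_IF(u)$ at the core vertices are then independent compound Poisson sums. They have means $\beta_I\beta_0\lambda\,b(x_u)$ and bounded variances. Hence
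$$\|R_jH_IF-\beta_I\beta_0\lambda R_jb\|\le C|R_j|_2,\quad\text{and so}\quad R_jH_IF\to\beta_I\beta_0\lambda\,Pb\ \text{ in }L^2.\tag{9}$$

**Step 3. The factor $Pb$ is computable.** Split the allotted work interval into disjoint intervals $I$ and $I'$. Put $\sigma=\beta_I\beta_0\lambda$. Given $\tau>0$, make the following choices in order.

1. Choose $\Delta$ with $\|H_I^\Delta H_0^\Delta y-H_IF\|\le\tau$, by dominated convergence.
2. Choose $N_0$ with $\|(|H_0^\Delta y|-N_0)_+\|\le\tau/\Delta$.
3. Choose $\epsilon$ with $6\epsilon\Delta\|b\|_\infty\le\tau$ and $3\epsilon\Delta N_0^2\le\tau^2$.
4. Take $B,\rho$ from Proposition 3.2 with $C=C_0+1$.
5. Choose $R=R_j$ and a local factor $z$ close to $r_b$, with $|z|\le2\|b\|_\infty$, so that
$$|R|_2^2<\rho/2,\qquad\|Rz-y\|\le\tau/\Delta^2,\qquad\|RH_IF-\sigma Pb\|\le\tau.$$

On the tree these choices give
$$\|RH_I^\Delta H_0^\Delta Rz-\sigma Pb\|\le3\tau.\tag{10}$$

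On the graph, compute the inputs of $R$ using the work interval $I'$. Their accuracy and success probability can be made as high as we wish, since all choices above are already fixed. Put $\bar H=H_I^\Delta$, $R'=H_0^\Delta R/\Delta$ and $v=\Delta R'z(G,x)$. For a successful choice of input programs, local convergence gives
$$\|R\|_F^2,\|R'\|_F^2\le\rho n,\qquad\|(|v|-N_0)_+\|\le3\tau\sqrt n/\Delta.$$
By (10), the vector $R\bar Hv$ is within $\tau$ of a local factor that is within $4\tau$ of $\sigma Pb$, in $\operatorname{dist}$. It depends on the unknown labels through $v$. We now approximate it without them.

Call Denoise on $R,R'$ and $I$. Under $G(n,d/n)$, condition on the edges marked outside $I$ and on the sampled nodes. This fixes $R$ and $R'$. The remaining pairs carry edges marked in $I$ independently, with probability at most $d/n$. So, for each of the finitely many input programs, the event that the Frobenius bounds hold but the conclusion of Proposition 3.2 fails has probability at most $e^{-(C_0+1)n}$. By Definition 2.1(2), it has probability $o(1)$ on our input.

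The computed $(\omega,W)$ therefore has value at most $3\epsilon$ in (1). Write
$$R\bar Hv-RWv/n=\Delta R(\bar H-\omega\circ\bar H-W/n)R'z+R(\omega\circ\bar H)v.$$
The first term has $\|\cdot\|_1$ at most $6\epsilon\Delta\|b\|_\infty n\le\tau n$. Splitting $v$ at level $N_0$ gives
$$\|(\omega\circ\bar H)v\|\le N_0\sqrt{3\epsilon\Delta n}+3\tau\sqrt n\le4\tau\sqrt n.$$
Hence $\|R\bar Hv-RWv/n\|_1\le5\tau n$.

Finally, $W$ and $v$ are bounded independently of $n$, and the nodes $u_i=u^I_i$ are independent of both. So $k^{-1}\sum_{i\le k}v_{u_i}W_{\cdot,u_i}$ approximates $Wv/n$ with mean squared error $O(1/k)$ per entry. Fix a large $k$, and a fine finite rational grid for the $k$ unknown coefficients $v_{u_i}$. For each grid point, include the program that forms this combination of columns and applies $R$.

With probability at least $1-\tau-o(1)$, one of these programs outputs a vector within $6\tau$ of $R\bar Hv$ in $\operatorname{dist}$. Since $\tau$ is arbitrary and $\sigma>0$ does not depend on it, $Pb$ is computable.

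**Step 4. The contradiction.** By Step 3 and Lemma C.1, $y=Pb-\mathbb E[Pb\mid\mathcal T]$ is computable. So is $F=H_0y$. Thus $F$ is a function of $\mathbf F$.

For $s>0$, take an interval $I$ of hint marks with times in $(t,t+s]$. Then $R_jH_IF$ is $\mathcal T_{t+s}$-measurable. By (9), so is $Pb$. By (8), $Pb$ is $\mathcal T$-measurable, and hence $y=0$. This contradicts $\langle r_b,y\rangle=\lambda>0$.

Therefore $\Theta\le1$, and Proposition 3.4 follows from Lemma B.1. ∎
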